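# A three-squares theorem for the estimation of a 2D diffusion-advection process by confined mobile sensors

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how small the optimal Kalman-Bucy estimation cost can be made by mobile sensors that average a diffusion-advection process over square footprints. The domain is the unit square, the process noise has Matérn order $s>1$, and the footprint sides come from a fixed finite set. If the reciprocals of the sensor noise variances sum to $\rho$, then the cost is at least of order $\rho^{-\kappa}$, $\kappa=\min\{s/(s+4),1/2\}$, for any number of sensors and any guidance. For $s\neq4$, one sufficiently fast sensor attains this order if its footprint may cross the boundary. If the footprints must stay inside the domain, the answer depends on the arithmetic of their sides. With one or two sides, the cost has a positive floor. With almost any three sides of sum less than one, three fast sensors attain the optimal order for $s\ne4$. For $s<4$ and almost every such third side, the optimal order holds when the ratio of the first two sides has irrationality exponent below $3/2+2/s$, and fails when it is above. The floor also shows that the known convergence of the approximate optimal cost cannot be uniform in the sensor parameters.

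*Key words:* Infinite-dimensional systems; Multi-agent systems; Kalman filtering; Performance limits; Diophantine approximation.

## 1 Introduction

An operator who monitors a pollutant with a fleet of vehicles can buy accuracy in three ways: more vehicles, quieter instruments, or faster platforms. Before doing so, it is useful to know how quickly the error falls with the investment, and whether it falls to zero at all. These questions concern the value of the optimal guidance problem.

For a linear process with Gaussian noise, the best estimator along given trajectories is the Kalman-Bucy filter (KF) [1,7]. Trajectories that minimize the trace of its covariance operator are studied in [4]. Cheng and Paley [6] add a mobility cost, prove that optimal guidance exists, and prove that the optimal costs of finite-dimensional approximations converge. Their simulated sensors average the field over a square. They examine numerically how performance depends on sensor noise, mobility penalty, and the composition of the team, and they name constraints on the sensor states as a future direction. They give no bounds on the optimal cost.

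Limits on filtering accuracy are known in other settings. For finite-dimensional systems, [13] studies when the error vanishes with the measurement noise, and [18] bounds the error of any sensor schedule from below. In [14], a relaxation bound is approached by rapid switching. Bounds for field estimation under randomized sensing appear in [19].

A separate literature concerns the recovery of a static function from its averages over squares. The three-squares theorem [3] has a local version [2], for which [10] gives an elementary proof. It says that exact averages over interior squares of three sides, with sum at most the side of the domain, determine the function if and only if the ratios of the sides are irrational. Reconstruction formulas based on the zeros of the box transforms are given in [5]. A version for discrete images and integer sides appears in [9]. Statistical rates are known for one-dimensional periodic signals, with one box [12] or several [8,15], and they depend on Diophantine approximation. These results do not give the error rate on a bounded planar domain or for a field that evolves while it is scanned.

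This paper connects the two subjects. We keep the process, sensors, and cost of [6], and take process noise of finite Matérn order $s>1$ on the unit square. A sensor is *confined* if its footprint stays in the domain, so that its output is a true average.

We obtain three results. First, we prove a lower bound of order $\rho^{-\kappa}$ for all teams with sides in a fixed finite set and total precision $\rho$, and we show that it is sharp for $s\ne4$. Second, we show that confined teams with at most two footprint sides have a positive error floor, whatever their size, noise, and speed. Finite-dimensional approximations can miss this floor at every dimension, which limits how far the convergence theorem of [6] can be strengthened. Third, we show that for $s\neq4$, three fast confined sensors with generic sides of sum less than one attain the order $\rho^{-\kappa}$. For $s<4$ and a generic third side, we locate the Diophantine threshold at which this fails.

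Some ideas are borrowed. The product function that is invisible to two sides is classical (see, e.g., [9]). Interpolation at the zeros of the box transforms comes from [5,10], and rapid cycling comes from [14]. That rare small divisors need not affect an error rate was observed in [12]. The main new tool is a stability estimate for the local three-squares theorem that counts the poorly observed directions (Theorem 4.1). A decomposition over time scales converts this count into a filtering bound without logarithmic loss.

Section 2 sets up the model. Section 3 formulates the problem and states the lower bounds. Section 4 constructs guidance that attains the optimal order. Section 5 applies the results to a single sensor, a homogeneous team, and a heterogeneous team. Section 6 concludes, and the appendices contain the proofs.

## 2 Background

### 2.1 Notation and terminology

Let $\Omega=(0,1)^2$ and $\mathcal H=L^2(\Omega)$, with inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. The superscript $\star$ marks an adjoint and $*$ marks an optimal value. We put $(\phi\circ\phi)f=\phi\langle\phi,f\rangle$. The distance from $x\in\mathbb R$ to the nearest integer is $\|x\|_{\mathbb Z}$.

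We write $X\lesssim Y$ if $X\le CY$, and $X\asymp Y$ if also $Y\lesssim X$. For self-adjoint operators these are inequalities of quadratic forms. The constant may depend on the process, the horizon, the set of sides, and fixed exponents. It never depends on the number of sensors, their noise, or their guidance.

### 2.2 Abstract linear system

Fix $a>0$, $\mathbf v\in\mathbb R^2$, and a horizon $t_f>0$. The operator $\mathcal A=a\nabla^2-\mathbf v\cdot\nabla$ with zero Dirichlet boundary condition generates a semigroup $\mathcal S(t)$. The state is the mild solution of
$$
d\mathcal Z=\mathcal A\mathcal Z\,dt+dW,
$$
where $W$ is a Wiener process with incremental covariance $Q$. The initial state is centered Gaussian with covariance $\Pi_0$ and is independent of $W$.

For $k\in\mathbb N^2$, the functions
$$
\phi_k(x)=2e^{\mathbf v\cdot x/(2a)}\sin(\pi k_1x_1)\sin(\pi k_2x_2)
$$
form a Riesz basis of $\mathcal H$. They satisfy $\mathcal A\phi_k=-\alpha_k\phi_k$ with $\alpha_k=a\pi^2|k|^2+|\mathbf v|^2/(4a)$. For $\beta\ge0$, define the space $\mathcal H^\beta$ and the operator $\Sigma_\beta$ by
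$$
\Big\|\sum_kf_k\phi_k\Big\|_\beta^2=\sum_k\alpha_k^\beta f_k^2,\qquad \Sigma_\beta=\sum_k\alpha_k^{-\beta}\phi_k\circ\phi_k .
$$
Then $\Sigma_\beta^{1/2}$ is an isometry of $\mathcal H$ onto $\mathcal H^\beta$. Odd periodic extension of the sine series gives $\|f\|_{H^\beta(\Omega)}\lesssim\|f\|_\beta$. Our assumption on the noise is the following.

**(A1)** For some $s>1$, we have $Q\asymp\Sigma_s$ and $0\le\Pi_0\lesssim\Sigma_{s+1}$.

When $\mathbf v=0$, the operator $\Sigma_s=(-a\nabla^2)^{-s}$ is the Matérn covariance of order $s$. The condition $s>1$ says that $Q$ has finite trace. Both a known initial state and a stationary one are allowed.

### 2.3 Mobile sensors

Fix a finite set $\mathcal F\subset(0,1)$ of available sides. Sensor $i\in\{1,\dots,m\}$ has location $\zeta_i$, dynamics $\dot\zeta_i=p_i$ with guidance $p_i\in L^2([0,t_f];\mathbb R^2)$, and a side $\ell\in\mathcal F$. Its *footprint* is $\zeta_i(t)+[-\ell/2,\ell/2]^2$. Its output is
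$$
dY_i=\mathcal C_i^\star(t)\mathcal Z(t)\,dt+\sigma_i\,dV_i,\qquad
\mathcal C_i^\star(t)f=\ell^{-2}\int_{\Omega\cap(\zeta_i(t)+[-\ell/2,\ell/2]^2)}f .
$$
The $V_i$ are standard Wiener processes, independent of each other and of $\mathcal Z$. This is the kernel in [6, (8)]. The *total precision* of the team is $\sum_i\sigma_i^{-2}$. Guidance is *confined* if all footprints lie in $\bar\Omega$ at all times.

### 2.4 Kalman-Bucy filter

Stack the output operators into $\mathcal C^\star$ and let $R=\operatorname{diag}(\sigma_1^2,\dots,\sigma_m^2)$. The covariance operator of the KF is the mild solution of
$$
\dot\Pi=\mathcal A\Pi+\Pi\mathcal A^\star+Q-\Pi\mathcal CR^{-1}\mathcal C^\star\Pi,\qquad\Pi(0)=\Pi_0 .
$$
We use only the optimality of the filter [1,7]. Namely, $\operatorname{Tr}\Pi(t)$ is the least mean-square error of an estimate of $\mathcal Z(t)$ from the outputs up to time $t$, and for $f\in\mathcal H$,
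$$
\langle f,\Pi(t)f\rangle=\inf_{h\in L^2([0,t];\mathbb R^m)}\mathbb E\Big|\langle f,\mathcal Z(t)\rangle-\int_0^th^\top dY\Big|^2 . \tag{1}
$$

### 2.5 Diophantine approximation

Two sides are *incommensurable* if their ratio is irrational. Define the *type* of a number and of a triple by
$$
\omega(x)=\inf\Big\{\omega\ge1:\ \inf_{q\in\mathbb N}q^\omega\|qx\|_{\mathbb Z}>0\Big\},
$$
$$
\omega(\ell_1,\ell_2,\ell_3)=\inf\Big\{\omega\ge1:\ \inf_{q\in\mathbb N}q^\omega\prod_{k\ne j}\|q\ell_k/\ell_j\|_{\mathbb Z}>0\ \text{ for }j=1,2,3\Big\},
$$
with $\inf\emptyset=\infty$. For irrational $x$, the number $\omega(x)+1$ is the usual irrationality exponent. It is classical that $\omega(1/x)=\omega(x)$, that $\omega(x)=1$ for almost every $x$, and that every value in $[1,\infty]$ occurs. The next lemma is proved in Appendix A.

**Lemma 2.1.**

1. *A triple of positive algebraic numbers that is linearly independent over $\mathbb Q$ has type 1.*
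2. *If $\ell_2/\ell_1$ is irrational, then $\omega(\ell_1,\ell_2,\ell_3)=\omega(\ell_2/\ell_1)$ for almost every $\ell_3>0$. In particular, almost every triple has type 1.*

## 3 Problem formulation and lower bounds

For a given team and mobility penalty $\gamma>0$, the problem of [6] with quadratic guidance effort is
$$
\underset{p}{\text{minimize}}\quad U+\frac\gamma2\int_0^{t_f}|p(t)|^2dt,\qquad U=\int_0^{t_f}\operatorname{Tr}\Pi(t)\,dt. \tag{P}
$$
The term $U$ is the *uncertainty cost*. We write $J^*$ for the optimal value over confined guidance.

**Remark 3.1.** The confined problem is an instance of the unconstrained problem of [6]. To see this, evaluate each kernel at the projection of $\zeta_i$ onto $[\ell/2,1-\ell/2]^2$. The new kernel is continuous with respect to location, as assumption (A4) of [6] requires. Projecting a trajectory does not increase its speed, so the optimal value of this instance is $J^*$.

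For $\rho\ge1$, let $U_{\mathcal F}(\rho)$ be the infimum of $U$ over all teams with sides in $\mathcal F$ and total precision at most $\rho$, all initial locations, and all confined guidance. Define $U^{\rm free}_{\mathcal F}(\rho)\le U_{\mathcal F}(\rho)$ in the same way without confinement. Put
$$
\kappa=\min\Big\{\frac{s}{s+4},\frac12\Big\}.
$$
The following theorem is proved in Appendix B.

**Theorem 3.2.** *Let assumption (A1) hold.*

1. *For every $\mathcal F$, we have $U^{\rm free}_{\mathcal F}(\rho)\gtrsim\rho^{-\kappa}$.*
2. *If $\mathcal F$ does not contain three pairwise incommensurable sides, then $\inf_\rho U_{\mathcal F}(\rho)>0$.*
3. *If $\mathcal F=\{\ell_1,\ell_2,\ell_3\}$ and $1\le\omega<\omega(\ell_2/\ell_1)$, then along a sequence $\rho\to\infty$,*
$$
U_{\mathcal F}(\rho)\gtrsim\rho^{-(2s+1)/(2s+8+2\omega)} .
$$

The proof does not use the sensor dynamics. The bounds therefore apply to the optimal cost for all the dynamics and nonnegative mobility costs allowed in [6].

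**Remark 3.3.** Suppose $\mathcal F$ has at most two elements, neither of which is the reciprocal of an integer. Then the floor in part 2 persists when only the centers $\zeta_i$ must stay in $\bar\Omega$ (see Appendix B).

## 4 Attaining the optimal order using periodic guidance

We use $m\in\{1,3\}$ sensors with sides $\ell_1,\dots,\ell_m$ and noise variance $m/\rho$. The lower-left corner of footprint $k$ starts and stays in a square $X_k$. In the *confined* case, $X_k=[0,1-\ell_k]^2$. In the *free* case, $X_k=[-\ell_k,1-\ell_k]^2$.

Let $M=\lceil\rho^{1/2}\rceil^2$ and $\tau_0=1/\rho$. Cut $X_k$ into $M$ equal squares and call their centers the *grid*. The *sweep* is the following $\tau_0$-periodic guidance. The corner follows a closed polygon of length $O(M^{1/2})$ through its initial location and, row by row, through the grid. It rests for time $\tau_0/(2M)$ at each grid point. The remaining time is divided among the legs in proportion to their lengths, and each leg is traveled with a fixed smooth rest-to-rest profile. This guidance is Lipschitz, and
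$$
|p(t)|\lesssim\rho^{3/2}. \tag{2}
$$

The sweep samples the functions
$$
T_kf(x)=\int_{\Omega\cap(x+[0,\ell_k]^2)}f,\qquad x\in X_k .
$$
Put $\|Tf\|^2=\sum_k\|T_kf\|^2_{L^2(X_k)}$. For three confined sensors we assume the following.

**(A2)** The sides $\ell_1,\ell_2,\ell_3$ are pairwise incommensurable, and $L:=\ell_1+\ell_2+\ell_3<1$.

Averaging over a square damps a typical oscillation of frequency $K$ by the factor $K^{-2}$. The next theorem bounds the number of directions that are damped by a further factor $\epsilon$. Its proof is in Appendix C.

**Theorem 4.1.** *Fix $\beta>1$. For $K\ge1$ and $0<\epsilon\le1$, consider the inequality*
$$
\|f\|\lesssim\epsilon^{-1}K^2\|Tf\|+K^{-\beta}\|f\|_{H^\beta(\Omega)}, \tag{3}
$$
*with a constant independent of $K$, $\epsilon$, and $f$.*

1. *For one free sensor, (3) holds on all of $H^\beta(\Omega)$.*
2. *For three confined sensors satisfying (A2), it holds on a closed subspace of finite codimension $\mathcal N(K,\epsilon)$. For each $K$, this codimension is zero when $\epsilon$ is small enough. For every $\omega>\omega(\ell_1,\ell_2,\ell_3)$,*
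$$
\mathcal N(K,\epsilon)\lesssim K^2\epsilon^{1/\omega}. \tag{4}
$$

Define
$$
\omega_s=\frac{s+4}{2s}\quad(1<s<4),\qquad\omega_s=\frac{s-2}{2}\quad(s>4).
$$
In both cases $\omega_s>1$. The following bound for the sweep is proved in Appendix D.

**Theorem 4.2.** *Let assumption (A1) hold, and let $U$ be the uncertainty cost of the sweep.*

1. *For one free sensor and $s\ne4$, we have $U\lesssim\rho^{-\kappa}$.*
2. *For three confined sensors satisfying (A2), we have $U\to0$ as $\rho\to\infty$.*
3. *If, in addition, $s\ne4$ and $\omega(\ell_1,\ell_2,\ell_3)<\omega_s$, then $U\lesssim\rho^{-\kappa}$.*

*The same conclusions hold if each mobile sensor is replaced by $M$ stationary sensors of unit variance, one at each of its grid points.*

Combining Lemma 2.1 with Theorems 3.2 and 4.2 gives the main conclusion.

**Corollary 4.3.** *Let assumption (A1) hold.*

1. *For $\mathcal F\subset(0,1/3)$, we have $U_{\mathcal F}(\rho)\to0$ if and only if $\mathcal F$ contains three pairwise incommensurable sides.*
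2. *Let $s\ne4$. Then $U_{\mathcal F}^{\rm free}(\rho)\asymp\rho^{-\kappa}$ for every nonempty $\mathcal F$, and $U_{\mathcal F}(\rho)\asymp\rho^{-\kappa}$ for almost every triple $\mathcal F$ with sum less than one.*
3. *Let $1<s<4$, let $\ell_1+\ell_2<1$, and let $\ell_2/\ell_1$ be irrational with irrationality exponent $\mu$. For almost every $\ell_3\in(0,1-\ell_1-\ell_2)$, the set $\mathcal F=\{\ell_1,\ell_2,\ell_3\}$ satisfies*
$$
\begin{aligned}
U_{\mathcal F}(\rho)&\asymp\rho^{-s/(s+4)}&&\text{if }\ \mu<\tfrac32+\tfrac2s,\\
\limsup_{\rho\to\infty}\rho^{s/(s+4)}U_{\mathcal F}(\rho)&=\infty&&\text{if }\ \mu>\tfrac32+\tfrac2s .
\end{aligned}
$$

For part 3, note that $\omega_s+1=3/2+2/s$, and that $(2s+1)/(2s+8+2\omega)<s/(s+4)$ exactly when $\omega>\omega_s$.

**Remark 4.4.** Theorem 4.2 uses only the upper bounds in (A1), and these remain true when $s$ is lowered. Hence, for $s=4$, one free sensor or a triple of type 1 satisfying (A2) achieves $U\lesssim\rho^{-1/2+\delta}$ for every $\delta>0$.

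## 5 Examples

Assumption (A1) holds throughout this section. The simulations in [6] use Gaussian covariance kernels, which do not satisfy (A1), so the statements below do not concern the numbers reported there.

### 5.1 Single sensor

Let $P_N$ be the orthogonal projection onto the span $\mathcal H_N$ of the functions $\sin(\pi k_1x_1)\sin(\pi k_2x_2)$ with $k_1,k_2\le N$. The Galerkin problem replaces $\mathcal A$, $Q$, $\Pi_0$, and $\mathcal C$ by $P_N\mathcal AP_N$, $P_NQP_N$, $P_N\Pi_0P_N$, and $P_N\mathcal C$. Denote its optimal value over confined guidance by $J_N^*$. For fixed sensor parameters, and fixed bounds on speed and acceleration, [6, Theorem 4.2] states that approximate optimal costs converge to the exact one. The next result is proved in Appendix E.

**Corollary 5.1.** *Consider one confined sensor with an irrational side, variance $1/\rho$, and mobility penalty $\gamma=\rho^{-4}$. There are constants $c_0>0$ and $C_N$ such that, for all $\rho\ge1$ and all $N$,*
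$$
J^*\ge c_0,\qquad J_N^*\le C_N\rho^{-1/2}.
$$
*This remains true under any bounds on speed and acceleration that admit the sweep.*

Thus $\sup_\rho|J^*-J_N^*|\ge c_0$ for every $N$. The convergence in [6] cannot be made uniform in the sensor parameters, even for one process and one kernel.

### 5.2 Team of homogeneous sensors

Let every sensor have the side $0.1$ used in [6]. By Theorem 3.2, the confined optimal cost exceeds a positive constant that is independent of $m$, $R$, and $\gamma$. Adding sensors of any one other side leaves a positive floor. For $s\ne4$, a single sensor that may cross the boundary has uncertainty cost of order $\rho^{-\kappa}$ under the sweep. By (2), its mobility cost is $O(1/\rho)$ when $\gamma\le\rho^{-4}$. The state constraint can therefore raise the optimal cost by an unbounded factor.

### 5.3 Team of heterogeneous sensors

Take $s\ne4$ and the sides $1/10$, $\sqrt2/10$, and $\sqrt3/10$. They satisfy (A2) and have type 1. Three confined sensors with variance $3/\rho$ and $\gamma\le\rho^{-4}$ then have $J^*\asymp\rho^{-\kappa}$. A team of $m=3M$ sensors of unit variance, started on the three grids, has $J^*\asymp m^{-\kappa}$ for every $\gamma$. Neither a fourth side nor removal of the constraint improves these orders.

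## 6 Conclusion

This paper finds the order of the least uncertainty cost for square-footprint sensors on the unit square under Matérn noise of order $s\ne4$. For confined sensors, three pairwise incommensurable sides are necessary for the cost to vanish. Three generic sides with sum less than one attain the unconstrained order. For $s<4$ and a generic third side, the transition occurs at the irrationality exponent $3/2+2/s$.

Several questions remain. The critical irrationality exponent itself, the exact order at $s=4$, and the threshold for $s>4$ are not settled. The speed in (2) is sufficient, but we do not claim that it is necessary. We have not tracked the dependence of the constants on the sides, and infinitely smooth noise would need a different lower bound.

## Appendix A. Proof of Lemma 2.1

Schmidt's theorem [16] states the following. If $x,x'$ are real algebraic and $1,x,x'$ are linearly independent over $\mathbb Q$, then for every $\omega>1$ only finitely many $q\in\mathbb N$ satisfy $q^\omega\|qx\|_{\mathbb Z}\|qx'\|_{\mathbb Z}<1$. This gives part 1.

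For part 2, let $x=\ell_2/\ell_1$. The type of the triple is at least $\omega(x)$ by definition, so we may assume $\omega(x)<\infty$. Fix $\omega>\omega'>\omega(x)$. The points $qx$ with $0\le q\le K$ are separated modulo 1 by at least a constant times $K^{-\omega'}$. Hence
$$
\sum_{1\le q\le K}\|qx\|_{\mathbb Z}^{-1}\lesssim K^{\omega'}\log(2K),\qquad\text{and so}\qquad\sum_{q\ge1}q^{-\omega}\|qx\|_{\mathbb Z}^{-1}<\infty .
$$
By the Borel-Cantelli lemma, almost every $\ell_3$ satisfies $\|q\ell_3/\ell_1\|_{\mathbb Z}\ge q^{-\omega}\|qx\|_{\mathbb Z}^{-1}$ for all large $q$. Almost every $\ell_3$ is also incommensurable with $\ell_1$ and $\ell_2$, which takes care of small $q$. This proves the defining inequality for $j=1$, and $j=2$ is symmetric.

For $j=3$, put $\delta_k=\|q\ell_k/\ell_3\|_{\mathbb Z}$ and suppose by symmetry that $\delta_1\le\delta_2$. Let $q_1$ be an integer nearest to $q\ell_1/\ell_3$. Then $|q_1/\ell_1-q/\ell_3|=\delta_1/\ell_1$, so
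$$
\|q_1\ell_3/\ell_1\|_{\mathbb Z}\lesssim\delta_1,\qquad\|q_1\ell_2/\ell_1\|_{\mathbb Z}\lesssim\delta_2 .
$$
For large $q$ we have $q_1\asymp q$, and the case $j=1$ gives $\delta_1\delta_2\gtrsim q^{-\omega}$. Now let $\omega$ decrease to $\omega(x)$ along a sequence. The last assertion follows from Fubini's theorem. ∎

## Appendix B. Proof of Theorem 3.2

The first lemma converts weakly observed functions into a lower bound.

**Lemma B.1.** *Let (A1) hold, let the total precision be at most $\rho$, and let $0<\tau\le t_f/2$. Suppose $f_1,\dots,f_n\in\mathcal H^{s+2}$ are orthonormal in $\mathcal H$, and $\sum_j|\mathcal C_i^\star(t)f_j|^2\le G$ for all $i$ and $t$. Then*
$$
U\gtrsim\frac{n^2}{\sum_j\big(\tau^{-1}\|f_j\|_s^2+\tau\|f_j\|_{s+2}^2\big)+\tau\rho G}. \tag{5}
$$

*Proof.* Fix $t\in[\tau,t_f]$ and $f=f_j$. For $0\le r\le t$, put
$$
u(r)=\max\{0,1-(t-r)/\tau\}f,\qquad g=\dot u-\mathcal Au .
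$$
Then $u(r)=\int_0^r\mathcal S(r-r')g(r')\,dr'$. Given $h$ as in (1), define
$$
\chi(r)=\mathcal S^\star(t-r)f-\int_r^t\mathcal S^\star(r'-r)\mathcal C(r')h(r')\,dr' .
$$
By the stochastic Fubini theorem, the expectation in (1) equals
$$
E(h)=\langle\chi(0),\Pi_0\chi(0)\rangle+\int_0^t\big(\langle\chi,Q\chi\rangle+h^\top Rh\big)\,dr .
$$
The ordinary Fubini theorem gives
$$
1=\langle f,u(t)\rangle=\int_0^t\big(\langle\chi,g\rangle+h^\top\mathcal C^\star u\big)\,dr .
$$
By (A1), $\langle\chi,g\rangle^2\le\langle\chi,\Sigma_s\chi\rangle\|g\|_s^2\lesssim\langle\chi,Q\chi\rangle\|g\|_s^2$. The Cauchy-Schwarz inequality now yields $1\lesssim E(h)\,b_j$, where
$$
b_j=\int_{t-\tau}^t\big(\|g\|_s^2+|R^{-1/2}\mathcal C^\star u|^2\big)\,dr .
$$
Taking the infimum over $h$ and summing over $j$,
$$
\operatorname{Tr}\Pi(t)\gtrsim\sum_jb_j^{-1}\ge n^2\Big/\sum_jb_j .
$$
The sum of the $b_j$ is at most twice the denominator in (5). Integrate over $t\in[t_f/2,t_f]$. ∎

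*Proof of Theorem 3.2.* Fix a nonzero $\psi\in C_c^\infty(0,1)$ with zero integral. Let $0<b\le1$ and $K\in\mathbb N$. The circle $\mathbb R/b\mathbb Z$ has an open arc of length $b/2$ that avoids the images of 0 and 1. Cut this arc into $K$ equal arcs and place a rescaled copy of $\psi$ on the $j$th one. Lift the result to a $b$-periodic function, restrict it to $(0,1)$, and normalize it in $L^2(0,1)$. Call this function $\psi_j^{b,K}$.

These $K$ functions are orthonormal and belong to $C_c^\infty(0,1)$. Each consists of $\asymp1/b$ complete bumps of width $b/(2K)$ and height $\asymp K^{1/2}$. Hence its $r$th derivative has norm $\lesssim(K/b)^r$. For every interval $I\subset[0,1]$,
$$
\sum_j\Big|\int_I\psi_j^{b,K}\Big|^2\lesssim\frac1K,\qquad\Big|\int_I\psi_j^{b,K}\Big|\lesssim K^{1/2}\operatorname{dist}(|I|,b\mathbb Z). \tag{6}
$$
The first bound holds because only bumps that contain an endpoint of $I$ contribute. The second holds because the integral over a period is zero. These constants are independent of $b$ and $K$.

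We use products $f(x)=\psi_j^{b,K}(x_1)\psi_{j'}^{b',K'}(x_2)$. They satisfy
$$
\|f\|_\beta\lesssim\max\{K/b,K'/b'\}^\beta .
$$
For even integers $\beta$, this follows from $\|f\|_\beta\asymp\|\mathcal A^{\beta/2}f\|$, since $f\in C_c^\infty(\Omega)$. Hölder's inequality gives the remaining $\beta\ge0$.

**Part 1.** Take the $K^2$ functions $\psi_j^{1,K}\otimes\psi_{j'}^{1,K}$. Any footprint meets $\Omega$ in a rectangle, so (6) gives $G\lesssim K^{-2}$. With $\tau=t_f/(2K^2)$, inequality (5) becomes
$$
U\gtrsim\frac{K^4}{K^{2s+4}+\rho K^{-4}} .
$$
The choice $K=\lceil\rho^{1/(2s+8)}\rceil$ gives $U\gtrsim\rho^{-s/(s+4)}$. Taking instead $K=1$ and $\tau=t_f\rho^{-1/2}/2$ in (5) gives $U\gtrsim\rho^{-1/2}$.

**Part 2.** The finite set $\mathcal F$ meets at most two commensurability classes. So there are $b,b'\in(0,1]$ such that every side is an integer multiple of $b$ or of $b'$. By (6), the function $\psi_1^{b,1}\otimes\psi_1^{b',1}$ has zero integral over every confined footprint. Apply (5) with $n=1$, $G=0$, and $\tau=t_f/2$.

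**Part 3.** There are infinitely many $q$ with $\|q\ell_2/\ell_1\|_{\mathbb Z}\le q^{-\omega}$. For such a $q$, put $b=\ell_1/q$ and take the $q$ functions $\psi_1^{b,1}\otimes\psi_j^{\ell_3,q}$. Their integrals over confined footprints of side $\ell_1$ or $\ell_3$ vanish. Since $\operatorname{dist}(\ell_2,b\mathbb Z)\le q^{-1-\omega}$, the two bounds in (6) give $G\lesssim q^{-3-2\omega}$. With $\tau=t_f/(2q^2)$,
$$
U\gtrsim\frac{q^2}{q^{2s+3}+\rho q^{-5-2\omega}} .
$$
At $\rho=q^{2s+8+2\omega}$, the right side is $q^{-2s-1}/2$, which proves the claim. ∎

*Proof of Remark 3.3.* The images of $[-\ell/2,0]$ and $[1,1+\ell/2]$ in $\mathbb R/\ell\mathbb Z$ are closed half circles. They cover the circle only if $1/\ell$ is an integer. Otherwise, place the bump in their complement. The resulting periodic function vanishes on both intervals. Its restriction to $(0,1)$, extended by zero, therefore has zero integral over every interval of length $\ell$ centered in $[0,1]$. Use the product of two such functions in part 2. ∎

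## Appendix C. Proof of Theorem 4.1

Steps 1–5 prove part 2, and Step 6 proves part 1. We work with complex functions. A complex linear condition on a real function counts as two real conditions.

**Step 1: interpolation functionals.** Put $e_\xi(x)=e^{\mathrm i\xi x}$. For $j=1,2,3$, define
$$
(D_ju)(x)=(-\mathrm i\partial_x-j)\int_x^{x+\ell_j}u,\qquad d_j(\xi)=(\xi-j)\frac{e^{\mathrm i\ell_j\xi}-1}{\mathrm i\xi}.
$$
The operator $D_j$ is bounded from $L^2(0,l)$ to $L^2(0,l-\ell_j)$ for $l>\ell_j$. These operators commute, and $D_je_\xi=d_j(\xi)e_\xi$. The zero set of $d_j$ is
$$
\Gamma_j=\{j\}\cup(2\pi/\ell_j)(\mathbb Z\setminus\{0\}).
$$
The shift by $j$ serves to avoid a common zero at the origin. By (A2), the sets $\Gamma_j$ are disjoint. Thus $d=d_1d_2d_3$ is entire, is bounded on $\mathbb R$, and has only simple zeros, at the points of $\Gamma=\bigcup_j\Gamma_j$.

For $\lambda\in\Gamma_j$, $\{j,k,k'\}=\{1,2,3\}$, and $u\in L^2(0,L)$, set
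$$
A_\lambda u=\int_0^{\ell_j}\Big(\frac j\lambda+\Big(1-\frac j\lambda\Big)e^{-\mathrm i\lambda x}\Big)(D_kD_{k'}u)(x)\,dx .
$$
Direct integration gives
$$
A_\lambda e_\xi=\frac{d(\xi)}{\xi-\lambda}. \tag{7}
$$
By Bessel's inequality and $\sum_{\lambda}\lambda^{-2}<\infty$, the map $u\mapsto(A_\lambda u)_{\lambda\in\Gamma_j}$ factors as $V_{jk}D_k$ for each $k\ne j$, where $V_{jk}$ is bounded into $\ell^2(\Gamma_j)$.

For any two indices $j,j'$, there is an index $k$ different from both. This is where three sides are needed. Applying $V_{jk}\otimes V_{j'k}$ on each block $\Gamma_j\times\Gamma_{j'}$ gives, for $u$ on $B=(0,L)^2$,
$$
\sum_{\lambda,\lambda'\in\Gamma}|(A_\lambda\otimes A_{\lambda'})u|^2\lesssim\sum_k\|(D_k\otimes D_k)u\|^2_{L^2((0,L-\ell_k)^2)} . \tag{8}
$$

**Step 2: partial sums.** Increasing $K$ by an amount between 4 and 5 changes only constants. So we may assume that $K\ge4$ and that $K$ has distance at least $1/8$ from the three lattices $(2\pi/\ell_j)\mathbb Z$. Define
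$$
\mathcal I_Ku=\sum_{\lambda\in\Gamma,\,|\lambda|<K}\frac{A_\lambda u}{d'(\lambda)}e_\lambda .
$$
On the lines $\operatorname{Re}z=\pm K$, and wherever $|\operatorname{Im}z|\ge1$, we have $|d(z)|\gtrsim e^{L\max\{0,-\operatorname{Im}z\}}$. Let $0<x<L$ and $\xi\in\mathbb R\setminus(\Gamma\cup\{\pm K\})$. By (7) and the residue theorem,
$$
r(x,\xi):=\mathbf 1_{|\xi|<K}\,e_\xi(x)-\mathcal I_Ke_\xi(x)=\frac{d(\xi)}{2\pi\mathrm i}\oint\frac{e^{\mathrm izx}}{d(z)(z-\xi)}\,dz .
$$
The contour is the boundary of the strip $|\operatorname{Re}z|<K$; the horizontal sides of the approximating rectangles contribute nothing in the limit. Therefore
$$
|r(x,\xi)|\lesssim\sum_\pm\int_0^\infty\frac{e^{-xy}+e^{-(L-x)y}}{|\xi\pm K|+y}\,dy . \tag{9}
$$

The kernels $e^{-xy}$ and $1/(x+y)$ define bounded operators on $L^2(0,\infty)$ [11, Chapter IX]. By (9), the kernel $r$ defines an operator from $L^2(\mathbb R)$ to $L^2(0,L)$ that is bounded uniformly in $K$. Write $u\in C_c^\infty(0,L)$ as a Fourier integral and use Plancherel's theorem. By density,
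$$
\|\mathcal I_Ku\|_{L^2(0,L)}\lesssim\|u\|_{L^2(0,L)} . \tag{10}
$$

If $|\xi|\le K/2$, then (9) and Minkowski's inequality give
$$
\|r(\cdot,\xi)\|_{L^2(0,L)}\lesssim\int_0^\infty\frac{y^{-1/2}}{K+y}\,dy\lesssim K^{-1/2}.
$$
Suppose the Fourier transform of $u\in L^2(\mathbb R)$ is supported in $[-\eta K,\eta K]$, where $\eta\le1/2$. The Cauchy-Schwarz inequality in $\xi$ then gives
$$
\|u-\mathcal I_Ku\|_{L^2(0,L)}\lesssim\eta^{1/2}\|u\|_{L^2(\mathbb R)} . \tag{11}
$$

**Step 3: stability on $B$.** Extend $u\in H^\beta(B)$ to $\mathbb R^2$ by an operator that is bounded on both $L^2$ and $H^\beta$ ([17, Chapter VI] and interpolation). Split the extension into its part with frequencies in $[-\eta K,\eta K]^2$ and the remainder. To the first part apply (10), (11), and the identity
$$
I-\mathcal I_K\otimes\mathcal I_K=(I-\mathcal I_K)\otimes I+\mathcal I_K\otimes(I-\mathcal I_K).
$$
To the remainder apply (10). The result is
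$$
\|u-(\mathcal I_K\otimes\mathcal I_K)u\|_{L^2(B)}\le C\eta^{1/2}\|u\|_{L^2(B)}+C(\eta K)^{-\beta}\|u\|_{H^\beta(B)} .
$$
Fix $\eta$ with $C\eta^{1/2}\le1/2$ and absorb the first term:
$$
\|u\|_{L^2(B)}\lesssim\|(\mathcal I_K\otimes\mathcal I_K)u\|_{L^2(B)}+K^{-\beta}\|u\|_{H^\beta(B)} . \tag{12}
$$

Call $(\lambda,\lambda')\in\Gamma^2$ *bad* if $|\lambda|,|\lambda'|<K$ and $|d'(\lambda)d'(\lambda')|<\epsilon$. Parseval's identity on each lattice shows that $(c_\lambda)\mapsto\sum c_\lambda e_\lambda$ is bounded from $\ell^2(\Gamma)$ to $L^2(0,L)$, and so is its tensor square. If $(A_\lambda\otimes A_{\lambda'})u=0$ for all bad pairs, then (8) and (12) give
$$
\|u\|_{L^2(B)}\lesssim\epsilon^{-1}\sum_k\|(D_k\otimes D_k)u\|_{L^2}+K^{-\beta}\|u\|_{H^\beta(B)} . \tag{13}
$$

**Step 4: passage to the measured averages.** Cover $\Omega$ by finitely many translates of $B$ contained in $\Omega$. Fix one of them and call it $B$ again. Since $L<1$, there is a square $B'$ with a vertex at the origin such that $B+B'\subset\bar\Omega$. Choose $\varphi\in C_c^\infty(B')$ with integral one and vanishing moments of orders $1,\dots,\lceil\beta\rceil$. For $x\in B$, put
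$$
u(x)=\int\varphi(w)f(x+w/K)\,dw .
$$
Extending $f$ to $\mathbb R^2$ and taking Fourier transforms shows that
$$
\|u\|_{H^\beta(B)}\lesssim\|f\|_{H^\beta(\Omega)},\qquad\|u-f\|_{L^2(B)}\lesssim K^{-\beta}\|f\|_{H^\beta(\Omega)} . \tag{14}
$$
Moreover,
$$
(D_k\otimes D_k)u(x)=(-\mathrm i\partial_1-k)(-\mathrm i\partial_2-k)\int\varphi(w)\,T_kf(x+w/K)\,dw .
$$
Here $x+[0,\ell_k]^2\subset\bar B$, so $x+w/K\in X_k$. Moving the derivatives onto $\varphi$ gives
$$
\|(D_k\otimes D_k)u\|_{L^2}\lesssim K^2\|Tf\| .
$$
On each translate, require that $(A_\lambda\otimes A_{\lambda'})u=0$ for all bad pairs. These are continuous linear conditions on $f$. Under them, (13) and (14) imply (3). Thus $\mathcal N(K,\epsilon)$ is at most a constant times the number of bad pairs. For fixed $K$ and small $\epsilon$, there are none.

**Step 5: counting bad pairs.** Fix $\omega'$ with $\omega(\ell_1,\ell_2,\ell_3)<\omega'<\omega$. Fix $j$, and let $x,x'$ be the two ratios $\ell_k/\ell_j$ with $k\ne j$. At $\lambda=2\pi q/\ell_j\ne0$,
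$$
|d'(\lambda)|\asymp\|qx\|_{\mathbb Z}\|qx'\|_{\mathbb Z}.
$$
For integers $g,g'\ge0$, consider the integers $q\ge0$ with $\|qx\|_{\mathbb Z}\le2^{-g}$ and $\|qx'\|_{\mathbb Z}\le2^{-g'}$. A positive difference $q'$ of two of them satisfies $(q')^{-\omega'}\lesssim2^{-g-g'}$. Since $q=0$ is among them, at most $CK2^{-(g+g')/\omega'}$ of them lie in $[1,K]$. Dyadic summation gives
$$
\sum_{\lambda\in\Gamma,\,|\lambda|<K}|d'(\lambda)|^{-1/\omega}\lesssim1+K\sum_{g,g'\ge0}2^{(g+g')(1/\omega-1/\omega')}\lesssim K .
$$
Each bad pair contributes at least $\epsilon^{-1/\omega}$ to the square of this sum. This proves (4).

**Step 6: one free sensor.** For $x\in\Omega$, let $F(x)=\int_{(0,x_1)\times(0,x_2)}f$. Tiling this rectangle by squares of side $\ell_1$, starting from its upper-right corner, gives
$$
F(x)=\sum_{j\in\mathbb N^2,\ x-\ell_1j\in X_1}T_1f(x-\ell_1j).
$$
The number of terms is bounded, so $\|F\|\lesssim\|Tf\|$. Define $u$ as in Step 4 on each quarter $B$ of $\Omega$. Since $f=\partial_1\partial_2F$, we have $\|u\|_{L^2(B)}\lesssim K^2\|F\|$. Together with (14), this proves (3) for every $f$. ∎

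## Appendix D. Proof of Theorem 4.2

Let $\mathcal B:\mathcal H\to\mathbb R^{mM}$ have components $M^{-1/2}\ell_k^{-2}T_kf(x)$, where $x$ ranges over the grid of $X_k$. Fix $\beta>1$. The function $T_kf$ is Lipschitz with constant $\lesssim\|f\|_{L^\infty}\lesssim\|f\|_\beta$. Since $M\ge\rho$,
$$
\|Tf\|^2\lesssim|\mathcal Bf|^2+\rho^{-1}\|f\|_\beta^2 . \tag{15}
$$

For $n>0$, define the static error covariance and gain
$$
\Theta_{\beta,n}=\Sigma_\beta^{1/2}\big(I+n\Sigma_\beta^{1/2}\mathcal B^\star\mathcal B\Sigma_\beta^{1/2}\big)^{-1}\Sigma_\beta^{1/2},\qquad\mathcal G=n\Theta_{\beta,n}\mathcal B^\star .
$$
They satisfy the usual measurement-update identity
$$
(I-\mathcal G\mathcal B)\Sigma_\beta(I-\mathcal G\mathcal B)^\star+n^{-1}\mathcal G\mathcal G^\star=\Theta_{\beta,n}.
$$
Let $b>0$, and let $\xi$ and $\eta$ be centered with $\operatorname{Cov}\xi\lesssim b\Sigma_\beta$ and $\operatorname{Cov}\eta\lesssim(b/n)I$. Whatever their correlation, the identity and the triangle inequality give
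$$
\mathbb E\|\xi-\mathcal G(\mathcal B\xi+\eta)\|^2\lesssim b\operatorname{Tr}\Theta_{\beta,n}. \tag{16}
$$

For one free sensor, set $\mathcal N=0$, so that (4) holds with $\omega=1$.

**Lemma D.1.** *Let $\beta>1$ and $0<n\le C\rho$. If (4) holds, then $\operatorname{Tr}\Theta_{\beta,n}\lesssim\min\{1,n^{-\chi}\}$, where*
$$
\chi=\frac{\beta-1}{\beta+2}\ \text{ if }\ \omega<\frac{\beta+2}{2\beta-2},\qquad\chi=\frac{\beta}{\beta+2+2\omega}\ \text{ if }\ \omega>\frac{\beta+2}{2\beta-2}.
$$
*Under (A2) alone, $\operatorname{Tr}\Theta_{\beta,n}\to0$ as $n\to\infty$, uniformly in $\rho\ge n/C$.*

*Proof.* Since $\Theta_{\beta,n}\le\Sigma_\beta$, we may assume $n\ge1$. Equip $\mathcal H^\beta$ with the squared norm $\|f\|_\beta^2+n|\mathcal Bf|^2$. The eigenvalues of $\Theta_{\beta,n}$ are the squared singular values of the embedding of this space into $\mathcal H$.

Let $\nu(K)$ be the number of eigenvalues greater than $C_1K^{-2\beta}$, where $C_1\ge\|\Sigma_\beta\|$ is a large constant. Then $\nu(1)=0$ and
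$$
\operatorname{Tr}\Theta_{\beta,n}\lesssim\sum_{K=2,4,8,\dots}K^{-2\beta}\nu(K). \tag{17}
$$
The min-max principle, applied to the closed span of the $\phi_k$ with $|k|>K$, gives $\nu(K)\lesssim K^2$.

Put $K_1=n^{1/(2\beta+4)}$. For $1\le K\le K_1$, take $\epsilon=(K/K_1)^{\beta+2}$ in Theorem 4.1. On the subspace given there, (3) and (15) imply
$$
\|f\|^2\lesssim K^{-2\beta}\big(\|f\|_\beta^2+n|\mathcal Bf|^2\big).
$$
The min-max principle gives $\nu(K)\le\mathcal N(K,\epsilon)$. Under (4), it follows that for all $K\ge1$,
$$
\nu(K)\lesssim K^2\min\big\{1,(K/K_1)^{(\beta+2)/\omega}\big\}. \tag{18}
$$

If $(\beta+2)/\omega>2\beta-2$, the resulting bounds on the terms of (17) decay geometrically on both sides of $K_1$. The sum is $\lesssim K_1^{2-2\beta}$, which is the first claim.

Suppose $(\beta+2)/\omega<2\beta-2$, and put $K_0=n^{1/(2\beta+4+4\omega)}$. Then (18) gives $\nu(K)\lesssim(K/K_0)^{2+(\beta+2)/\omega}$. Since $\nu(K)$ is an integer, it vanishes for $K\le cK_0$, for some $c>0$. The remaining terms sum to $\lesssim K_0^{-2\beta}$, which is the second claim.

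Under (A2) alone, fix $K$. For all large $n$ we have $\nu(K)\le\mathcal N(K,\epsilon)=0$. Since $\nu$ is nondecreasing, (17) then gives $\operatorname{Tr}\Theta_{\beta,n}\lesssim K^{2-2\beta}$. Let $K\to\infty$. ∎

*Proof of Theorem 4.2.* By optimality of the KF, it is enough to construct one causal estimator with the stated error.

**Step 1: increments of the state.** For $0\le\theta\le1$ and $0\le r-r'\le\tau$,
$$
\operatorname{Cov}\mathcal Z(r)\lesssim\Sigma_{s+1},\qquad\operatorname{Cov}\big(\mathcal Z(r)-\mathcal Z(r')\big)\lesssim\tau^{1-\theta}\Sigma_{s+\theta}. \tag{19}
$$
The first bound follows from (A1) and $\mathcal S(t)\phi_k=e^{-\alpha_kt}\phi_k$. For the second, the increment is the sum of $(\mathcal S(r-r')-I)\mathcal Z(r')$ and an independent stochastic convolution. Both have covariance
$$
\lesssim\sum_k\alpha_k^{-s-1}\min\{1,\alpha_k\tau\}\,\phi_k\circ\phi_k,
$$
and $\min\{1,\alpha_k\tau\}\le(\alpha_k\tau)^{1-\theta}$. By Jensen's inequality, averages of states or of increments obey the same bounds.

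**Step 2: averaged outputs.** Fix $t$, and let $\tau\le t$ be a positive multiple of $\tau_0$. Let $\bar{\mathcal Z}_\tau$ be the average of $\mathcal Z$ over $[t-\tau,t]$. During this window, each sensor rests for total time $\tau/(2M)$ at each of its grid points. Average its output over that time and multiply by $M^{-1/2}$. This gives a vector
$$
y_\tau=\mathcal B\bar{\mathcal Z}_\tau+\eta_\tau,\qquad\operatorname{Cov}\eta_\tau\lesssim(\rho\tau)^{-1}I . \tag{20}
$$

To verify the bound, split $\eta_\tau$ into two parts. The measurement noise has independent components of variance $2m/(\rho\tau)$. The other part arises because $\mathcal Z$ is averaged over the resting times only. Within each period, the difference between the resting average and the full average is an average of increments with lag at most $\tau_0$. By (19), each of the $mM$ components has mean square $\lesssim\tau_0/M$. The covariance of this part thus has trace $\lesssim\tau_0\lesssim(\rho\tau)^{-1}$.

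For stationary sensors, average over the whole window. Only the measurement noise is present, with variance $1/(M\tau)\le1/(\rho\tau)$. So (20) holds in this case too, and the rest of the proof is the same.

**Step 3: proof of part 2.** Take $\tau=\lceil\rho^{1/2}\rceil\tau_0$. For $t\ge\tau$, estimate $\bar{\mathcal Z}_\tau$ from $y_\tau$, using (16) with $b=1$, $\beta=s$, and $n=\rho\tau$. Together with (19), this gives
$$
\operatorname{Tr}\Pi(t)\lesssim\tau+\operatorname{Tr}\Theta_{s,\rho\tau}.
$$
The right side tends to zero by Lemma D.1. For $t<\tau$ the trace is bounded, so $U\to0$.

**Step 4: decomposition over time scales.** For parts 1 and 3, fix $\omega\in[1,\omega_s)$ such that (4) holds. Let $t\ge\tau_0$ and $\tau_j=2^j\tau_0$, and let $j_*$ be the largest index with $\tau_{j_*}\le t$. Write
$$
\mathcal Z(t)=\big(\mathcal Z(t)-\bar{\mathcal Z}_{\tau_0}\big)+\sum_{j<j_*}\big(\bar{\mathcal Z}_{\tau_j}-\bar{\mathcal Z}_{\tau_{j+1}}\big)+\bar{\mathcal Z}_{\tau_{j_*}} . \tag{21}
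$$
Estimate the first term by zero. Its mean square is $\lesssim1/\rho$.

Estimate the $j$th difference from $y_{\tau_j}-y_{\tau_{j+1}}$. By (16), (19), and (20), for each $\theta\in[0,1]$ this can be done with mean-square error
$$
E_j\lesssim\tau_j^{1-\theta}\operatorname{Tr}\Theta_{s+\theta,\ \rho\tau_j^{2-\theta}} . \tag{22}
$$
Estimate the last term from $y_{\tau_{j_*}}$. For each $\beta\in(1,s+1]$ this can be done with error
$$
E_*\lesssim\operatorname{Tr}\Theta_{\beta,\ \rho\tau_{j_*}} . \tag{23}
$$
In each case $n\lesssim\rho$, so Lemma D.1 applies.

**Step 5: the case $s<4$.** Put $\theta_0=1-s/4\in(0,1)$. At $\beta=s+\theta_0$,
$$
\frac{\beta+2}{2\beta-2}=\omega_s>\omega,\qquad\frac{\beta-1}{\beta+2}=\kappa .
$$
Hence (23) gives $E_*\lesssim(\rho t)^{-\kappa}$. The first case of Lemma D.1 also applies to $\beta=s+\theta$ for all $\theta$ near $\theta_0$. Write $\rho=K^{2s+8}$ and $x_j=K^2\tau_j$. Then (22) becomes
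$$
E_j\lesssim K^{-2s}\,x_j^{\,4(\theta_0-\theta)/(s+\theta+2)} .
$$
Use a fixed $\theta$ slightly below $\theta_0$ when $x_j\le1$, and a fixed $\theta$ slightly above $\theta_0$ when $x_j>1$. The bounds decay geometrically in both directions, so
$$
\sum_jE_j^{1/2}\lesssim K^{-s}=\rho^{-\kappa/2}.
$$

**Step 6: the case $s>4$.** Take $\theta=0$ and $\beta=s$. Since $(s+2)/(2s-2)<1\le\omega$, the second case of Lemma D.1 applies. Its exponent $\chi=s/(s+2+2\omega)$ exceeds $1/2$ because $\omega<\omega_s$. Thus
$$
E_*\lesssim(\rho t)^{-1/2},\qquad E_j\lesssim\tau_j\min\{1,(\rho\tau_j^2)^{-\chi}\}.
$$
These bounds on $E_j$ decay geometrically on both sides of $\tau_j=\rho^{-1/2}$. Again $\sum_jE_j^{1/2}\lesssim\rho^{-\kappa/2}$.

In both cases, Minkowski's inequality applied to (21) gives $\operatorname{Tr}\Pi(t)\lesssim(\rho t)^{-\kappa}$. By (19), this bound also holds for $t<\tau_0$. Since $\kappa<1$, integration over $(0,t_f]$ gives $U\lesssim\rho^{-\kappa}$. ∎

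## Appendix E. Proof of Corollary 5.1

The lower bound is part 2 of Theorem 3.2. For the upper bound, constants may depend on $N$.

The average of $\sin(\pi kx)$ over an interval of length $\ell$ centered at $c$ is
$$
\frac{\sin(\pi k\ell/2)}{\pi k\ell/2}\,\sin(\pi kc).
$$
The first factor is nonzero because $\ell$ is irrational. Products of sines are linearly independent on every open square, so $T$ is injective on $\mathcal H_N$. Inequality (15) holds on $\mathcal H_N$ with $\|f\|$ in place of $\|f\|_\beta$, since $\|f\|_{L^\infty}\lesssim\|f\|$ there. For large $\rho$, the restriction of $\mathcal B$ to $\mathcal H_N$ therefore has a left inverse of rank $N^2$ whose norm is bounded uniformly in $\rho$.

The Galerkin state has bounded variance, and its increments over lag $\tau$ have mean square $\lesssim\tau$. Hence (20) holds for it under the confined sweep. Apply the left inverse to $y_\tau$ with $\tau=\lceil\rho^{1/2}\rceil\tau_0$. For $t\ge\tau$, the resulting estimate has mean-square error
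$$
\lesssim\tau+(\rho\tau)^{-1}\lesssim\rho^{-1/2}.
$$
Times $t<\tau$ contribute $O(\rho^{-1/2})$ to the cost. By (2), the mobility cost is $O(1/\rho)$. Enlarging $C_N$ covers the remaining bounded range of $\rho$. ∎
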